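\documentclass{article}

\usepackage{amsmath, amssymb, amsfonts, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\epsilon{\varepsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fc}{{\mathcal F}}
\newcommand{\gc}{{\mathcal G}}
\newcommand{\cc}{{\mathcal C}}
\newcommand{\kc}{{\mathcal K}}
\DeclareMathOperator{\re}{Re}

\title{Small Subframes of Stable Phase Retrievable Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phase retrievable frame in dimension $n$ may consist of order $n^2$ vectors, none of which can be discarded.
This paper asks how many vectors must be kept when the frame is well conditioned. We prove that if the magnitude
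map of a real or complex frame has condition number $\kappa$, then $O(n\kappa^2\log 2\kappa)$ of its vectors,
suitably rescaled, form a frame with condition number at most $2\kappa$. Nothing is assumed about the length or the
structure of the frame. For $\kappa\leq n^{1/4}$ the bound has the optimal order, logarithm included.
Injectivity alone may require order $\min(n\kappa^2,n^2)$ vectors.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In {\em phase retrieval} a signal is to be recovered from the magnitudes of its frame coefficients (see \cite{BCE06}).
The available measurements often far outnumber the dimension, and one would like to use only a few of them.

Throughout, $H=\FF^n$ with $\FF=\R$ or $\FF=\C$. For a finite family $\fc=\{f_1,\ldots,f_m\}$ in $H$ put
\[
\alpha(x)=(|\ip{x}{f_k}|)_{k=1}^m~,\qquad \Delta_\fc(x,y)=\norm{\alpha(x)-\alpha(y)}^2~,\qquad
d(x,y)=\min_{z\in\FF,\,|z|=1}\norm{x-zy}.
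\]
The family is a {\em phase retrievable frame} when $\alpha(x)=\alpha(y)$ forces $d(x,y)=0$.
Let $A_0(\fc)$ and $B(\fc)$ be the best constants in
\begin{equation}
\label{eq:lip}
A_0(\fc)\,d(x,y)^2\leq \Delta_\fc(x,y)\leq B(\fc)\,d(x,y)^2~,\qquad x,y\in H.
\end{equation}
Then $B(\fc)$ is the upper frame bound, and $A_0(\fc)>0$ exactly when $\fc$ is phase retrievable (this follows from
Lemma \ref{lem:orth} and compactness). As in \cite{XXX24}, the {\em condition number} is
$\kappa(\fc)=\sqrt{B(\fc)/A_0(\fc)}$, taken to be $\infty$ if $A_0(\fc)=0$. A {\em weighted subframe} of $\fc$ is a
family $\{\sqrt{w_k}f_k~,~w_k>0\}$ with $w\in[0,\infty)^m$. The sizes of the positive weights affect the condition number,
but not phase retrievability.

Every frame contains a basis. In his study of perturbations of phase retrievable frames, Balan observed that the
analogue for phase retrieval fails: there is a phase retrievable frame of six vectors in $\R^3$ from which
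no vector can be removed, although five generic vectors suffice (\cite{Bal13}, Remark 3.5 and Example 3.6, where a similar
example is credited to Cahill). We ask whether this phenomenon is compatible with stability:
\begin{quote}
{\em How many vectors of a frame with condition number $\kappa$ must be kept in order to preserve phase retrieval and its
stability?}
\end{quote}
The answer is given by the next two theorems. Logarithms are natural.

\begin{theorem}
\label{th1}
There is an absolute constant $C$ with the following property. Let $\fc$ be a phase retrievable frame for $H$ with
condition number $\kappa$, and let $0<\epsilon<1$. Then $\fc$ has a weighted subframe $\gc$ of at most
$C\epsilon^{-4}\,n\kappa^2\log(2\kappa/\epsilon)$ vectors such that
\[
A_0(\gc)\geq(1-\epsilon)A_0(\fc)~,\qquad B(\gc)\leq(1+\epsilon)B(\fc).
\]
In particular $O(n\kappa^2\log 2\kappa)$ vectors suffice for $\kappa(\gc)\leq2\kappa$.
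\end{theorem}

\begin{theorem}
\label{th2}
The following hold over both fields.
\begin{enumerate}
\item[(i)] For every $\Lambda\geq1$ there are $c_\Lambda,\kappa_\Lambda>0$ such that, whenever
$\kappa_\Lambda\leq\kappa\leq n^{1/4}$, there is a frame $\fc$ for $H$ with $\kappa(\fc)\leq\kappa$ in which every
weighted subframe $\gc$ with $\kappa(\gc)\leq\Lambda\kappa$ has at least $c_\Lambda\, n\kappa^2\log\kappa$ vectors.
\item[(ii)] There is an absolute constant $c>0$ such that, whenever $n\geq2$ and $\kappa\geq10^3$, there is a frame $\fc$ for $H$ with
$\kappa(\fc)\leq\kappa$ in which every phase retrievable subset has at least $c\min(n\kappa^2,n^2)$ vectors.
\end{enumerate}
\end{theorem}

The closest earlier results known to us are these:
\begin{enumerate}
\item Han, Juste, Li and Sun \cite{HJLS17} extended Balan's example. In $\R^n$ there are phase retrievable frames with
no removable vector of every length from $2n-1$ to $n(n+1)/2$.
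\item Batson, Spielman and Srivastava \cite{BSS12} settled the linear problem. A weighted subframe of $O(n/\epsilon^2)$ vectors
preserves the frame operator up to a factor $1\pm\epsilon$. By Theorem \ref{th2}(ii) such a subframe need not remain
phase retrievable.
\item For suitable subgaussian distributions, $O(n)$ random vectors do stable phase retrieval (see \cite{KL18,CDFF22}).
Freeman and Ghoreishi \cite[Problem 4.5]{FG21} asked whether $O(n)$ equally weighted samples can be extracted from any suitably bounded
continuous Parseval frame that does stable phase retrieval; see also \cite{FOPT22}. This is the nearest question to ours.
They showed that doing so with controlled frame bounds forces one to discretize the $L_1$ and $L_2$ norms together.
\item Discretizations of linear size were obtained recently for $\ell_1$ norms by Reis and Rothvoss \cite{RR26}, and for
$L_p$ norms, $0<p\leq 2$, in \cite{Lp26}. Sums of norms and of certain other losses are treated in
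\cite{JLLS23,JLLS24}, with extra factors logarithmic in $n$.
\end{enumerate}
The summands of $\Delta_\fc$ differ from powers of seminorms in an essential way: they are not convex, and each vanishes on a cone that is not a subspace.
We know of no earlier bound linear in $n$ for general frames of bounded condition number, even for injectivity.

Theorem \ref{th1} is proved in section \ref{sec2} and Theorem \ref{th2} in section \ref{sec3}. Section \ref{sec4} applies the
method to the sampling problem of \cite{FG21}. We do not decide whether the factor $\log\kappa$ is needed when only injectivity is
required, and we have not optimized the dependence on $\epsilon$.

\section{Notations}
\label{sec1b}

A real family has the same upper frame bound in $\R^n$ and in $\C^n$, so the notation below is only needed over $\C$.
We regard $X=\C^n\times\C^n$ as a real Euclidean space, and $\C^2$ as $\R^4$ with Euclidean norm $|\cdot|$.
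Given $\fc=\{f_1,\ldots,f_m\}$ define
\[
T_k:X\rightarrow\C^2~,~~T_k(x,y)=(\ip{x}{f_k},\ip{y}{f_k})~,\qquad
\varrho:\C^2\rightarrow[0,\infty)~,~~\varrho(p,r)=\frac{\big|\,|p|-|r|\,\big|}{\sqrt2}.
\]
The function $\varrho$ is $1$-Lipschitz, and $\varrho(cu)=|c|\varrho(u)$ for real $c$. For $z=(x,y)\in X$ set
\[
\psi_k(z)=\varrho(T_kz)^2~,\qquad \psi(z)=(\psi_k(z))_{k=1}^m\in\R^m~,\qquad \Psi(z)=\sum_{k=1}^m\psi_k(z).
\]
Then
\begin{equation}
\label{eq:basic}
\Delta_\fc(x,y)=2\Psi(z)~,\qquad \sum_{k=1}^m|T_kz|^2\leq B(\fc)\norm{z}^2.
\end{equation}
The {\em atoms} of $\fc$ are the $8m$ vectors $(\zeta f_k,0)$ and $(0,\zeta f_k)$ with $\zeta\in\{\pm1,\pm i\}$, listed in a fixed order.
The four real coordinates of $T_kz$ are real inner products of $z$ with atoms. Hence the seminorm
$\norm{z}_*=\max\{\ip{z}{a}~,~a\mbox{ an atom}\}$ satisfies $|T_kz|\leq2\norm{z}_*$.

For $u\geq0$ let $\omega(u)=\min(3,\max(u^2-1,0))$. This function is $4$-Lipschitz and vanishes on $[0,1]$. Since
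$4^b\omega(2^{-b}u)$ is the length of $[0,u^2]\cap[4^b,4^{b+1}]$, we have
\begin{equation}
\label{eq:omega}
\sum_{b\in\Z}4^b\omega(2^{-b}u)=u^2.
\end{equation}

\section{Extraction of Stable Subframes}
\label{sec2}

The proof of Theorem \ref{th1} rests on four lemmas. The first is known (see \cite{AAFG22} and \cite{FOPT22}); its short proof is included.

\begin{lemma}
\label{lem:orth}
$A_0(\fc)$ is the minimum of $\Delta_\fc(x,y)$ over orthogonal $x,y\in H$ with $\norm{x}^2+\norm{y}^2=1$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:orth}}

For orthogonal vectors $d(x,y)^2=\norm{x}^2+\norm{y}^2$. Now take any $x,y$ with $d(x,y)>0$, and change the phase of $y$ so that
$\ip{x}{y}\geq0$. Put $u=(x+y)/2$ and $v=(x-y)/2$. Then $\ip{u}{v}$ is real and $\tau=\norm{v}/\norm{u}\in(0,1]$.
The vectors $x'=\tau u+v$ and $y'=\tau u-v$ are orthogonal, and $d(x',y')=2\norm{v}=d(x,y)$. For scalars $p,r$ not both zero,
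\[
\big|\,|\tau p+r|-|\tau p-r|\,\big|=\frac{4|\re(p\bar r)|}{|p+r/\tau|+|p-r/\tau|}.
\]
The denominator is an even convex function of $1/\tau$, so the quotient is nondecreasing in $\tau>0$.
Therefore $\Delta_\fc(x',y')\leq\Delta_\fc(x,y)$. $\Box$
\\

The second lemma is a form of matching pursuit \cite{MZ93} with dyadic step sizes.

\begin{lemma}
\label{lem:greedy}
Let $\ell,\delta>0$ and assume $\norm{f_k}^2\leq\ell$ for all $k$. Put $\theta_p=2^p\delta$ for $p\in\Z$.
There are maps $r_p:X\rightarrow X$ such that, with
\[
g_p(z)=r_{p+1}(z)-r_p(z)~,\qquad E_p(z)=\norm{r_{p+1}(z)}^2-\norm{r_p(z)}^2,
\]
the following hold for every $z\in X$:
\begin{enumerate}
\item[(i)] $r_p(z)=z$ for all large $p$, and $|T_kr_p(z)|\leq2\theta_p$ for all $k,p$;
\item[(ii)] $g_p(z)$ is $\theta_p/\ell$ times a sum of at most $\ell E_p(z)/\theta_p^2$ atoms, repetitions allowed;
\item[(iii)] $\norm{g_p(z)}^2\leq3E_p(z)$ and $\sum_pE_p(z)\leq\norm{z}^2$;
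\item[(iv)] $E_p(2^{-b}z)=4^{-b}E_{p+b}(z)$ for all $b\in\Z$.
\end{enumerate}
\end{lemma}

{\bf Proof of Lemma \ref{lem:greedy}}

Set $r_p=z$ when $\theta_p\geq\norm{z}_*$. To pass from $r_{p+1}$ to $r_p$, start with $r=r_{p+1}$. As long as some atom satisfies
$\ip{r}{a}>\theta_p$, take the first such $a$ and replace $r$ by $r-\theta_pa/\ell$. Each step lowers $\norm{r}^2$ by at least
$2\theta_p^2/\ell-\theta_p^2\norm{a}^2/\ell^2\geq\theta_p^2/\ell$. So the process stops, at a vector $r_p$ with $\norm{r_p}_*\leq\theta_p$.
This gives (i) and (ii), and also $|\ip{r_p}{g_p}|\leq E_p$. Hence $\norm{g_p}^2=E_p-2\ip{r_p}{g_p}\leq3E_p$.
The sum in (iii) telescopes. The construction gives $r_p(2^{-b}z)=2^{-b}r_{p+b}(z)$, which implies (iv). $\Box$
\\

The third lemma is the heart of the argument.

\begin{lemma}
\label{lem:code}
There is an absolute constant $C_1\geq1$ with the following property. Let $0<\delta\leq1/100$ and $0<\lambda\leq1$. Assume
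\begin{equation}
\label{eq:hyp}
B(\fc)\leq1~,\qquad \max_k\norm{f_k}^2\leq\ell:=\frac{\lambda\delta^4}{C_1\log\frac{1}{\lambda\delta}}.
\end{equation}
Then there is a set $\cc\subset\R^m$ with at most $e^{m/20}$ elements such that, for every finite sum
\begin{equation}
\label{eq:h}
h=\sum_j\psi(z_j)\qquad\mbox{with}\qquad\sum_j\left(\Psi(z_j)+\lambda\norm{z_j}^2\right)\leq\frac{m}{\delta^2},
\end{equation}
some $\hat h\in\cc$ satisfies $|\hat h_k-h_k|\leq10^4/\delta$ for all but at most $m/16$ indices $k$.
\end{lemma}

\begin{remark}
One could describe $h$ by listing the atoms of each summand. That costs a logarithm of the dimension per atom.
Instead we pool the atoms of all summands, and record only a few random digits indicating the summand an atom came from.
Atoms with large coefficients are rare, so they can be given more digits. Subsampling by scale and hashing with random signs are borrowed from
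streaming algorithms \cite{IW05,CCF04}.
\end{remark}

{\bf Proof of Lemma \ref{lem:code}}

Set
\[
K=\frac{1}{\lambda\delta^2}~,\qquad t=\lceil K^2\rceil~,\qquad t_p=t^{p+1}~~(p\geq0)~,\qquad
\mu=\frac{\ell K}{\delta^2}=\frac{1}{C_1\log\frac1{\lambda\delta}}.
\]
Then $K\geq10^4$, $t\geq10^4K$, $5/t\leq\delta$, $\mu\leq 1/C_1$ and $\mu\log t\leq5/C_1$. We use the maps of Lemma \ref{lem:greedy}.

\medskip
{\em Step 1. The set $\cc$.}
Fix an alphabet of $t^{50}$ letters. A {\em word of level} $p\geq0$ is a string of $p+1$ letters, so there are $t_p^{50}$ of them.
The {\em children} of a word are its extensions by one letter. An {\em array} is a family $Y=(Y_v)$ in $X$, indexed by the words,
with finitely many nonzero terms.

Given an array and an index $k$, define $Z_v\in\C^2$ by downward recursion on the level $p$ of $v$. Above the last level at which
$Y$ is nonzero put $Z_v=0$. In general put
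\begin{equation}
\label{eq:decode}
\tilde Z_v=T_kY_v+\sum_{v'\ {\rm child\ of}\ v}Z_{v'}~,\qquad
Z_v=\begin{cases}\tilde Z_v&\mbox{if }|\tilde Z_v|>3/t_p,\\0&\mbox{otherwise.}\end{cases}
\end{equation}
Let $\hat h_k(Y)$ be the sum of $\omega(\varrho(Z_v))$ over the words $v$ of level $0$.

Put $W_p=20\mu m2^{-p}$. Call $Y$ {\em short} if, for each $p\geq0$, the vectors $Y_v$ of level $p$ are $\theta_p/\ell$ times sums of
atoms, with at most $W_p$ atoms used on that level in total. Let $\cc=\{\hat h(Y)~,~Y\mbox{ short}\}$.

Level $p$ of a short array is determined by a multiset of at most $W_p$ pairs (word, atom). For real $W>0$, the number of multisets of
size at most $W$ from $M$ objects is $\binom{M+\lfloor W\rfloor}{\lfloor W\rfloor}\leq(e(1+M/W))^W$.
Here $M=8mt_p^{50}$, and $e(1+M/W_p)\leq t_p^{52}/\mu$. Therefore
\[
\log|\cc|\leq\sum_{p\geq0}W_p\left(52(p+1)\log t+\log\frac1\mu\right)
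=20m\left(208\,\mu\log t+2\mu\log\frac1\mu\right)\leq\frac{m}{20}
\]
if $C_1$ is large enough.

\medskip
{\em Step 2. A random family.}
Fix $h$ as in (\ref{eq:h}); note that $\sum_j\norm{z_j}^2\leq Km$. Choose an integer $b_*\geq0$ with $|T_kz_j|\leq2^{b_*}$ for all $j,k$.
For every $j$ and every integer $b\leq b_*$ take $M_{j,b}$ copies of $2^{-b}z_j$. Here $M_{j,b}=4^b$ if $b\geq0$, while for
$b<0$ the $M_{j,b}$ are independent $\{0,1\}$-valued variables of mean $4^b$. The resulting family $(\xi_i)_{i\in I}$ is almost surely finite, and
for every function $F\geq0$,
\[
\E\sum_iF(\xi_i)=\sum_j\sum_{b\leq b_*}4^bF(2^{-b}z_j).
\]
By Lemma \ref{lem:greedy} (iii) and (iv),
\begin{equation}
\label{eq:energy}
\E\sum_iE_p(\xi_i)\leq Km\qquad\mbox{for every }p\in\Z.
\end{equation}

From now on $k$ is uniform in $\{1,\ldots,m\}$ and independent of all other random choices, and $\E$ includes the average over $k$.
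Thus $\E h_k\leq\delta^{-2}$. Put
\[
e_p=\sum_i|T_kg_p(\xi_i)|^2~,\qquad N_k=\#\{i~,~\varrho(T_k\xi_i)>1/2\}~,\qquad \tilde h_k=\sum_i\omega(\varrho(T_k\xi_i)).
\]
We use (\ref{eq:basic}), (\ref{eq:energy}) and the inequality $\sum_{2^b<u}4^b\leq\frac43u^2$. For all $p\in\Z$ and $\beta>0$ they give
\begin{equation}
\label{eq:means}
\E e_p\leq3K~,\qquad \E\,\#\{i~,~|T_k\xi_i|>\beta\}\leq\frac{2K}{\beta^2}~,\qquad \E N_k\leq\frac{6}{\delta^2}.
\end{equation}
For fixed $k$ the variable $\tilde h_k$ has mean $h_k$ by (\ref{eq:omega}), and variance at most $3h_k$ because $\omega^2\leq3\omega$. Hence
\begin{equation}
\label{eq:var}
\E|\tilde h_k-h_k|\leq2/\delta.
\end{equation}

\medskip
{\em Step 3. A random array.}
Give each $i\in I$ a uniform sign $\sigma_i$ and an infinite string of uniform letters, all independent.
Let $I_v$ be the set of $i$ whose string begins with $v$. For $v$ of level $p$ set
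\[
Y_v=\sum_{i\in I_v}\sigma_i\,g_p(\xi_i).
\]
This array does not depend on $k$. The negative of an atom is an atom. So by Lemma \ref{lem:greedy} (ii) and (\ref{eq:energy}), the expected number
of atoms used on level $p$ is at most $\ell Km/\theta_p^2=\mu m4^{-p}$. By Markov's inequality, $Y$ fails to be short with probability at most
$\sum_{p\geq0}2^{-p}/20=1/10$.

\medskip
{\em Step 4. Collisions and noise.}
For $p\geq0$ define
\[
y_{i,p}=T_k(\xi_i-r_p(\xi_i))~,\qquad S_p=\{i~,~|y_{i,p}|>t_p^{-4}\}~,\qquad U_p=S_p\cup S_{p+1}.
\]
Then $y_{i,p}-y_{i,p+1}=T_kg_p(\xi_i)$. For $v$ of level $p$ put
\[
\nu_v=\sum_{i\in I_v\setminus U_p}\sigma_i\,T_kg_p(\xi_i).
\]
We claim that, with probability at least $1-8/t$, for every $p\geq0$ and every $v$ of level $p$,
\begin{equation}
\label{eq:good}
|I_v\cap U_p|\leq1\qquad\mbox{and}\qquad|\nu_v|\leq1/t_p.
\end{equation}

First we bound $|S_p|$. Let $\beta=t_p^{-4}/3$ and $p'=p-t_p$. Then $2\theta_{p'}\leq\beta$, because $2^p\leq t_p$ and $2^{t_p}\geq t_p^5$. Write
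\[
y_{i,p}=T_k\xi_i-T_kr_{p'}(\xi_i)-\sum_{p'\leq q<p}T_kg_q(\xi_i).
\]
The middle term has norm at most $\beta$. So for $i\in S_p$ the first or the last term has norm greater than $\beta$. By (\ref{eq:means}) and the Cauchy--Schwarz inequality,
\[
\E|S_p|\leq\beta^{-2}(2K+3Kt_p^2)\leq45Kt_p^{10}\leq t_p^{11}.
\]
Consequently, outside an event of probability $2\sum_p1/t_p$, we have $|S_p|\leq t_p^{12}$ and $e_p\leq t_p^2$ for all $p\geq0$.

Condition on $k$ and on a family $(\xi_i)$ satisfying these bounds. The sets $U_p$ are now fixed, and only the signs and strings are random.
Since $t_{p+1}\leq t_p^2$ we have $|U_p|\leq2t_p^{24}$. Thus two elements of $U_p$ share a word of level $p$ with probability at most
$2t_p^{48}/t_p^{50}\leq1/t_p$.

For $i\notin U_p$ we have $|T_kg_p(\xi_i)|\leq2t_p^{-4}$. Independent symmetric random vectors $V_i$ satisfy
$\E|\sum V_i|^4\leq\sum\E|V_i|^4+3(\sum\E|V_i|^2)^2$. Applying this to each $\nu_v$, with conditional expectations, we get
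\[
\sum_{v\ {\rm of\ level}\ p}\E|\nu_v|^4\leq4t_p^{-8}e_p+3t_p^{-50}e_p^2\leq5t_p^{-6}.
\]
So some $v$ of level $p$ has $|\nu_v|>1/t_p$ with probability at most $5t_p^{-2}\leq1/t_p$. The total probability of failure is at most
$4\sum_p1/t_p\leq8/t$, as claimed.

\medskip
{\em Step 5. Decoding.}
Assume (\ref{eq:good}). We show by downward induction that, for $v$ of level $p$,
\begin{equation}
\label{eq:ind}
I_v\cap S_p=\emptyset~\Rightarrow~Z_v=0~,\qquad I_v\cap S_p=\{i\}~\Rightarrow~|Z_v-\sigma_iy_{i,p}|\leq5/t_p.
\end{equation}
For large $p$ we have $S_p=\emptyset$ and $Z_v=0$. Suppose (\ref{eq:ind}) holds on level $p+1$.

If $I_v\cap U_p=\emptyset$, the children of $v$ contribute nothing to (\ref{eq:decode}). Then $\tilde Z_v=\nu_v$, and so $Z_v=0$.

If $I_v\cap U_p=\{i\}$, the sum over the children lies within $5/t_{p+1}\leq1/t_p$ of $\sigma_iy_{i,p+1}$. This is also true when $i\notin S_{p+1}$, for then
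the sum is zero and $|y_{i,p+1}|\leq t_{p+1}^{-4}$. Moreover $T_kY_v=\sigma_i(y_{i,p}-y_{i,p+1})+\nu_v$. Hence
$|\tilde Z_v-\sigma_iy_{i,p}|\leq2/t_p$. When $i\notin S_p$ this gives $|\tilde Z_v|\leq3/t_p$, so $Z_v=0$. When $i\in S_p$ we use $|Z_v-\tilde Z_v|\leq3/t_p$.
This proves (\ref{eq:ind}).

Now take $p=0$, and recall that $|T_k\xi_i-y_{i,0}|\leq2\delta$. An index $i\notin S_0$ has $|T_k\xi_i|\leq3\delta$ and contributes nothing to $\tilde h_k$.
The indices $i\in S_0$ belong to distinct words $v$ of level $0$, with $|\varrho(Z_v)-\varrho(T_k\xi_i)|\leq3\delta$, and $Z_v=0$ for the
other words of that level. The corresponding values of $\omega$ differ by at most $12\delta$, and both vanish unless $\varrho(T_k\xi_i)>1/2$. Therefore
\[
|\hat h_k(Y)-h_k|\leq12\delta N_k+|\tilde h_k-h_k|.
\]
By (\ref{eq:means}) and (\ref{eq:var}) the right hand side has expectation at most $74/\delta$. Altogether,
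$|\hat h_k(Y)-h_k|>10^4/\delta$ has probability at most $74/10^4+8/t<1/50$. So the probability that this inequality holds for more than $m/16$
indices $k$ is at most $16/50$. Since $16/50+1/10<1$, some outcome gives a short array with the required accuracy. $\Box$
\\

The fourth lemma turns this covering estimate into a partial coloring. Obtaining partial colorings from optimization over the cube is an idea from discrepancy theory
(see \cite{Rot17,ES18}).

\begin{lemma}
\label{lem:color}
Let $C_2=3\cdot10^4$. Under the hypotheses of Lemma \ref{lem:code} there is $s\in[-1,1]^m$, with at least $m/16$ entries equal to $-1$, such that
\begin{equation}
\label{eq:color}
\Big|\sum_{k=1}^ms_k\psi_k(z)\Big|\leq C_2\delta\left(\Psi(z)+\lambda\norm{z}^2\right)\qquad\mbox{for all }z\in X.
\end{equation}
\end{lemma}

{\bf Proof of Lemma \ref{lem:color}}

Let $\kc\subset\R^m$ be the convex hull of the vectors
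\[
\pm\frac{m}{\delta^2}\,\frac{\psi(z)}{\Psi(z)+\lambda\norm{z}^2}~,\qquad\norm{z}=1.
\]
It is compact. By homogeneity, every $h\in\kc$ is a difference of two vectors of the form (\ref{eq:h}). So there is $c\in\cc-\cc$ with
$|h_k-c_k|\leq2\cdot10^4/\delta$ for all but at most $m/8$ indices.

Fix $c$, and let $\sigma\in\{\pm1\}^m$ be uniform. By Hoeffding's inequality, the probability that at most $m/4$ indices have $\sigma_kc_k\leq0$ is at most $e^{-m/8}$.
Since $|\cc-\cc|\leq e^{m/10}$, we can fix a $\sigma$ for which this happens for no $c\in\cc-\cc$. Put $Q=C_2/\delta$. Then every $h\in\kc$ differs from $Q\sigma$ in more than $m/8$ entries.

By the minimax theorem, $\ip{s}{Q\sigma-h}$ has a saddle point $(s,h)\in[-1,1]^m\times\kc$, with $s$ maximizing and $h$ minimizing.
Since $s$ is a maximizer, $|s_k|=1$ whenever $h_k\neq Q\sigma_k$, and $\ip{s}{Q\sigma-h}\geq0$. Since $h$ is a minimizer, every $h'\in\kc$ satisfies
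\[
\ip{s}{h'}\leq\ip{s}{h}\leq Q\ip{s}{\sigma}\leq Qm.
\]
This gives (\ref{eq:color}). One of $s$ and $-s$ has at least $m/16$ entries equal to $-1$. $\Box$
\\

Iterating the partial coloring, as in \cite{RR20,RR26}, yields a statement about arbitrary families, phase retrievable or not.

\begin{proposition}
\label{prop1}
There is an absolute constant $C_3$ with the following property. Let $\fc$ be a finite family in $H$, let $0<\eta\leq1/2$ and $0<\lambda\leq1$.
Then $\fc$ has a weighted subframe $\gc$ of at most $C_3\,n\lambda^{-1}\eta^{-4}\log\frac{1}{\lambda\eta}$ vectors such that, for all $x,y\in H$,
\begin{equation}
\label{eq:approx}
|\Delta_\gc(x,y)-\Delta_\fc(x,y)|\leq\eta\left(\Delta_\fc(x,y)+\lambda B(\fc)(\norm{x}^2+\norm{y}^2)\right).
\end{equation}
\end{proposition}

{\bf Proof of Proposition \ref{prop1}}

We may assume $H=\C^n$ and $B(\fc)=1/2$. For weights $w$ put $\Theta_w(z)=\sum_kw_k\psi_k(z)+\lambda\norm{z}^2$, and write $\Theta$ when all weights are $1$. Set
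\[
\delta_0=\frac{\eta}{1280\,C_2}~,\qquad M_0=\frac{2C_1n}{\lambda\delta_0^4}\log\frac{1}{\lambda\delta_0}.
\]
Starting from unit weights, we reduce the support of $w$ until it has at most $M_0$ elements, while maintaining
\begin{equation}
\label{eq:inv}
|\Theta_w-\Theta|\leq\frac{\eta}{4}\Theta.
\end{equation}
By (\ref{eq:basic}), this implies (\ref{eq:approx}). Taking $y=0$ there, it also implies that the current weighted subframe has upper frame bound at most $1$.
In particular $\sum_kw_k\norm{f_k}^2\leq n$.

Suppose the support has $M=uM_0$ elements with $u>1$. Put $\delta=\delta_0u^{-1/5}$. At least $M/2$ of the vectors $\sqrt{w_k}f_k$ in the support have squared norm at most $2n/M$.
Since $\log\frac1{\lambda\delta}\leq u^{1/5}\log\frac1{\lambda\delta_0}$, these vectors satisfy (\ref{eq:hyp}). Apply Lemma \ref{lem:color} to them, and multiply their weights by $1+s_k$.
The new weights $w'$ are nonnegative, their support has at most $\frac{31}{32}M$ elements, and $|\Theta_{w'}-\Theta_w|\leq C_2\delta\,\Theta_w$.

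The support sizes at which steps are taken exceed $M_0$ and decrease geometrically. So at every stage the values of $\delta$ used so far add up to at most
$\delta_0\sum_{j\geq0}(31/32)^{j/5}\leq160\,\delta_0$. Hence $(1-\eta/8)\Theta\leq\Theta_{w'}\leq e^{\eta/8}\Theta$, and (\ref{eq:inv}) persists. $\Box$
\\

{\bf Proof of Theorem \ref{th1}}

Apply Proposition \ref{prop1} with $\eta=\epsilon/2$ and $\lambda=\kappa^{-2}$, so that $\lambda B(\fc)=A_0(\fc)$. For orthogonal $x,y$ we have
$A_0(\fc)(\norm{x}^2+\norm{y}^2)\leq\Delta_\fc(x,y)$, and therefore
\[
(1-\epsilon)\Delta_\fc(x,y)\leq\Delta_\gc(x,y)\leq(1+\epsilon)\Delta_\fc(x,y).
\]
The bound on $A_0(\gc)$ follows from Lemma \ref{lem:orth}. The bound on $B(\gc)$ is the case $y=0$. $\Box$

\begin{remark}
For frames like Balan's example, from which no vector can be removed, there is a one line bound. A pair distinguished only by $f_k$ shows that
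$\norm{f_k}^2\geq A_0(\fc)$, and $\sum_k\norm{f_k}^2\leq nB(\fc)$, so $m\leq n\kappa(\fc)^2$. This does not help for a general frame, because
a minimal phase retrievable subset can be much worse conditioned than the frame itself.
\end{remark}

\section{Critical size $n\kappa^2\log\kappa$}
\label{sec3}

Both examples for Theorem \ref{th2} use an orthogonal splitting $H=U\oplus V$, in which only the relative phase of the two components is hard to recover.
If $u\in U$ and $v\in V$ are unit vectors, then testing (\ref{eq:lip}) on the pair $u+v$, $u-v$ shows that every finite family $\gc$ satisfies
\begin{equation}
\label{eq:test}
A_0(\gc)\leq\sum_{f\in\gc}\min\left(|\ip{u}{f}|^2,|\ip{v}{f}|^2\right).
\end{equation}
We need three known facts.
\begin{itemize}
\item[(F1)] In every dimension, over either field, there is a frame with condition number at most $3$. Indeed, in dimension at least two, the condition number of $m$ Gaussian vectors tends to
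$\sqrt{\pi/(\pi-2)}$ over $\R$ and to $\sqrt{4/(4-\pi)}$ over $\C$ as $m\rightarrow\infty$ \cite{XXX24}. Dimension one is trivial.
\item[(F2)] For $1\leq s\leq N$ there is a real matrix $\Phi$ with $N$ columns and $O(s\log(eN/s))$ rows such that $\frac12\norm{v}\leq\norm{\Phi v}\leq2\norm{v}$ whenever $v$ has at most $s$ nonzero entries
\cite[Theorem 9.2]{FR13}. Separating real and imaginary parts extends this to complex $v$.
\item[(F3)] For $1\leq r<N$, a set of $N$ elements has at least $(N/4r)^{r/2}$ subsets of size $r$ whose pairwise intersections have fewer than $r/2$ elements \cite[Lemma 10.12]{FR13}.
\end{itemize}

By (F1), choose frames $\fc_U$ for $U$ and $\fc_V$ for $V$, each with $A_0=1$ and $B\leq9$. A {\em block} is a pair of linear maps $P:U\rightarrow\FF^{l}$, $Q:V\rightarrow\FF^{l'}$.
Its {\em vectors} are
\[
2^{-(l+l')/2}\left(P^*\sigma+\zeta\,Q^*\sigma'\right)~,\qquad\sigma\in\{\pm1\}^l~,~~\sigma'\in\{\pm1\}^{l'}~,~~\zeta\in\{\pm1,\pm i\}\cap\FF.
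\]

\begin{lemma}
\label{lem:glue}
Let $0<\lambda\leq1$, and let $(P_j,Q_j)$ be finitely many blocks such that, for all unit vectors $u\in U$ and $v\in V$,
\[
\sum_j\norm{P_ju}^2\leq3~,\qquad\sum_j\norm{Q_jv}^2\leq3~,\qquad\sum_j\min\left(\norm{P_ju}^2,\norm{Q_jv}^2\right)\geq\lambda.
\]
Let $\fc$ consist of $\fc_U$, $\fc_V$ and the vectors of all the blocks. Then $\kappa(\fc)\leq10^3/\sqrt\lambda$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:glue}}

Summing over the signs gives $B(\fc)\leq9+12\leq25$. Let $x=u+v$ with arbitrary $u\in U$, $v\in V$, let $y\in H$, and put $D=\Delta_\fc(x,y)^{1/2}$.
Using $\fc_U$ and $\fc_V$, and changing the phase of $y$, we find a unimodular $z\in\FF$ such that $y'=u+zv$ satisfies $\norm{y-y'}\leq D$.
Hence $\Delta_\fc(x,y')^{1/2}\leq6D$.

For scalars $p,r\in\FF$, not both zero,
\[
\sum_\zeta\left(|p+\zeta r|-|p+\zeta zr|\right)^2\geq\sum_\zeta\frac{\left(\re(\zeta\bar pr(1-z))\right)^2}{(|p|+|r|)^2}
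=\frac{2|p|^2|r|^2|1-z|^2}{(|p|+|r|)^2}\geq\frac{|1-z|^2}{2}\min(|p|^2,|r|^2).
\]
For a uniform sign vector $\sigma$ and a fixed vector $a$ we have $\E|\ip{a}{\sigma}|^4\leq3\norm{a}^4$. By the Paley--Zygmund inequality,
$|\ip{a}{\sigma}|^2\geq\norm{a}^2/2$ with probability at least $1/12$. Applying this to $\sigma$ and $\sigma'$ independently, we obtain
\[
\Delta_\fc(x,y')\geq\frac{|1-z|^2}{576}\sum_j\min\left(\norm{P_ju}^2,\norm{Q_jv}^2\right)
\geq\frac{\lambda|1-z|^2}{576}\min(\norm{u}^2,\norm{v}^2)\geq\frac{\lambda}{576}\,d(x,y')^2.
\]
Thus $d(x,y)\leq D+144D/\sqrt\lambda$, and $\kappa(\fc)\leq5\cdot145/\sqrt\lambda$. $\Box$
\\

{\bf Proof of Theorem \ref{th2} (ii)}

Let $q=\min(\lfloor10^{-6}\kappa^2\rfloor,\lfloor n/2\rfloor)$, $U=\FF^q$ and $V=\FF^{n-q}$. For $1\leq j\leq q$ take the block $P_ju=u_j$, $Q_jv=v/\sqrt q$.
Lemma \ref{lem:glue} applies with $\lambda=1/q$, so $\kappa(\fc)\leq\kappa$. Suppose a subset $\gc$ has fewer than $n-q$ vectors from block $j$.
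Let $u$ be the $j$th coordinate vector of $U$, and let $v\in V$ be a unit vector orthogonal to those vectors. Every term in (\ref{eq:test}) vanishes, so $\gc$ is not phase retrievable.
A phase retrievable subset therefore has at least $q(n-q)\geq qn/2$ vectors. $\Box$

\begin{remark}
Every phase retrievable frame has a phase retrievable subset of at most $n^2$ vectors: keep a basis of the real span of the matrices $f_kf_k^*$.
Together with Theorem \ref{th1}, this shows that part (ii) is optimal up to a factor $O(\log\kappa)$.
The logarithm in part (i) comes from a covering effect like the one behind lower bounds for dispersers \cite{RT00}.
The volume argument that ends the proof is a standard one in compressed sensing (see \cite[Chapter 10]{FR13}).
\end{remark}

{\bf Proof of Theorem \ref{th2} (i)}

Let $\gamma\geq2$ be an integer, to be chosen depending only on $\Lambda$. Put $C_4=121\cdot10^6$ and
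\[
q=\Big\lfloor\frac{\kappa^2}{C_4\gamma^2}\Big\rfloor~,\quad\tau=\lceil\log q\rceil~,\quad t=q\tau~,\quad N=n-q^2~,\quad
s=\Big\lceil\frac Nq\Big\rceil~,\quad\lambda=\frac{1}{\gamma^2q}~,\quad\theta=\frac{\lambda}{\gamma^2s}.
\]
By the choice of $\kappa_\Lambda$ we may assume that $q$ is as large as needed in terms of $\gamma$. Since $\kappa^4\leq n$, we have $N\geq n/2\geq q^2$ and $s\leq2N/q$.
Let $U=\FF^{q^2}$ and $V=\FF^N$.

Take $\Phi$ from (F2). It has $l\leq C_5s\log q$ rows, with $C_5$ absolute. Splitting a vector into pieces with at most $s$ entries gives
\begin{equation}
\label{eq:rip}
\norm{\Phi v}\leq2\sqrt j\,\norm{v}\quad\mbox{if $v$ has at most $js$ nonzero entries, $j=1,2,\ldots$}
\end{equation}
In particular $\norm{\Phi}\leq2\sqrt q$.

\medskip
{\em Step 1. A set system.}
There are subsets $\Omega_1,\ldots,\Omega_{q^2}$ of $\{1,\ldots,t\}$, each of size $\tau$, such that
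\begin{equation}
\label{eq:miss}
\mbox{every $R\subset\{1,\ldots,t\}$ with $|R|\leq t/8$ is disjoint from $\Omega_j$ for at least $2q^{3/2}$ indices $j$.}
\end{equation}
Indeed, choose the $\Omega_j$ independently and uniformly. Since $t-\tau\geq t/2$, each one misses a given $R$ with probability at least $(3/4)^\tau\geq\frac34q^{-0.3}$.
By Chernoff's inequality, the probability that fewer than $\frac38q^{1.7}$ of them do so is at most $\exp(-\frac3{32}q^{1.7})$.
For large $q$ this is less than $2^{-t}$, and $\frac38q^{1.7}\geq2q^{3/2}$. A union bound over $R$ gives (\ref{eq:miss}).

Let $\Pi_a$ be the coordinate projection of $U$ onto $\{j~,~a\in\Omega_j\}$. Then $\sum_{a=1}^t\norm{\Pi_au}^2=\tau\norm{u}^2$.

\medskip
{\em Step 2. The frame.}
We use three types of blocks:
\[
\begin{array}{llll}
{\rm (I)}&Pu=(\tau N)^{-1/2}\,\Pi_au~,&Qv=t^{-1/2}v_b~,&1\leq a\leq t~,~1\leq b\leq N;\\[2pt]
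{\rm (II)}&Pu=\sqrt\theta\,u~,&Qv=v_b~,&1\leq b\leq N;\\[2pt]
{\rm (III)}&Pu=u~,&Qv=\sqrt\lambda\,\Phi v.&
\end{array}
\]
Let $u,v$ be unit vectors. Each type contributes at most $1$ to $\sum\norm{Pu}^2$ and to $\sum\norm{Qv}^2$, because $N\theta\leq1$ and $4\lambda q\leq1$.
We claim that
\begin{equation}
\label{eq:overlap}
\sum_{\rm blocks}\min\left(\norm{Pu}^2,\norm{Qv}^2\right)\geq\frac{\lambda}{121}.
\end{equation}
Suppose not. Write $v=v'+v''+v'''$, where $v'$ holds the $s$ entries of largest modulus, $v''$ holds the remaining entries with $|v_b|^2>\theta$, and $v'''$ holds the rest.

Since $\norm{\Pi_au}\leq1$, the blocks of type (I) with a given $b$ contribute at least
\[
\sum_a\norm{\Pi_au}^2\min\Big(\frac1{\tau N},\frac{|v_b|^2}{t}\Big)=\min\Big(\frac1N,\frac{|v_b|^2}{q}\Big).
\]
The entries of $v''+v'''$ satisfy $|v_b|^2\leq1/s\leq q/N$. Hence $\norm{v''+v'''}^2<q\lambda/121=(11\gamma)^{-2}$, and so $\norm{v'}\geq10/11$.
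Type (II) contributes $\sum_b\min(\theta,|v_b|^2)$. Hence $v''$ has at most $\lambda/\theta=\gamma^2s$ nonzero entries, and $\norm{v'''}^2<\lambda/121$.
By (\ref{eq:rip}), both $\norm{\Phi v''}$ and $\norm{\Phi v'''}$ are at most $2/11$. Therefore $\norm{\Phi v}\geq5/11-4/11=1/11$.
But then block (III) alone contributes at least $\lambda/121$, a contradiction.

This proves (\ref{eq:overlap}). By Lemma \ref{lem:glue}, the resulting frame $\fc$ has $\kappa(\fc)^2\leq C_4/\lambda\leq\kappa^2$.

\medskip
{\em Step 3. Its small subframes.}
Let $\gc$ be a nonzero weighted subframe with at most $tN/16$ vectors, scaled so that $B(\gc)=1$. We show that $A_0(\gc)\leq3\lambda/\gamma$.

Let $R_b$ be the set of $a$ for which $\gc$ uses a vector of the type (I) block $(a,b)$. At least $N/2$ indices $b$ have $|R_b|\leq t/8$.
By (\ref{eq:miss}) and averaging, there is $j$ such that
\[
\Gamma=\{b~,~R_b\cap\Omega_j=\emptyset\}\qquad\mbox{satisfies}\qquad|\Gamma|\geq N/\sqrt q.
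\]
Let $u$ be the $j$th coordinate vector of $U$. Put $r=\gamma s$, and let $v\in V$ be a real unit vector supported on at most $2r$ elements of $\Gamma$.
We estimate the terms of (\ref{eq:test}).

The vectors from $\fc_U$ and $\fc_V$ contribute nothing. Neither do those of type (I), since each of them has $a\notin\Omega_j$ or $b\notin\Gamma$.

A vector $f$ from the type (II) block $b$ satisfies $|\ip{u}{f}|^2=\theta|\ip{e_b}{f}|^2$, where $e_b$ is the $b$th coordinate vector of $V$. It is orthogonal to $v$ unless $v_b\neq0$.
Since $B(\gc)=1$, type (II) contributes at most $2r\theta=2\lambda/\gamma$.

The vectors of type (III) in $\gc$ have the form $f=c_f(\sigma_f+\zeta_f\sqrt\lambda\,\Phi^T\sigma'_f)$ with $c_f>0$, and $\sum c_f^2=\sum|\ip{u}{f}|^2\leq1$.
They contribute at most $\lambda\ip{M\Phi v}{\Phi v}$, where $M=\sum c_f^2\,\sigma'_f(\sigma'_f)^T$ is a positive semidefinite $l\times l$ matrix of trace at most $l$.

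It remains to choose $v$ with $\ip{M\Phi v}{\Phi v}\leq1/\gamma$. Apply (F3) to $\Gamma$. For large $q$ we have $|\Gamma|/(4r)\geq\sqrt q/(8\gamma)\geq q^{1/4}$.
The normalized indicator vectors of the resulting sets $S$ give at least $q^{\gamma s/8}$ unit vectors $v_S$ at mutual distances greater than $1$.
By (\ref{eq:rip}), $\norm{\Phi v_S}\leq2\sqrt\gamma$.

Equip $\R^l$ with the norm $|z|_M=\ip{(I+M)z}{z}^{1/2}$, and suppose the points $\Phi v_S$ have mutual distances greater than $\gamma^{-1/2}$ in this norm.
The $|\cdot|_M$-balls of radius $\frac12\gamma^{-1/2}$ around them are then disjoint. They lie in the Euclidean ball of radius $2\sqrt\gamma+\frac12\gamma^{-1/2}$.
Also $\det(I+M)\leq2^l$, by the arithmetic-geometric mean inequality. Comparing volumes gives
\[
q^{\gamma s/8}\leq(4\gamma+1)^l\det(I+M)^{1/2}\leq(8\gamma)^l\leq q^{C_5s\log(8\gamma)}.
\]
Choose $\gamma$ so that $\gamma>8C_5\log(8\gamma)$ and $\gamma>6C_4\Lambda^2$. The last display is then false, so two of the points are within $\gamma^{-1/2}$ of each other.
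The normalized difference of the two corresponding vectors $v_S$ is the required $v$.

We conclude that $A_0(\gc)\leq3\lambda/\gamma$. Since $1/\lambda\geq\kappa^2/(2C_4)$, this gives $\kappa(\gc)^2\geq\gamma\kappa^2/(6C_4)>\Lambda^2\kappa^2$.
Hence a weighted subframe with condition number at most $\Lambda\kappa$ has more than
$tN/16\geq\frac1{32}nq\log q\geq c_\Lambda n\kappa^2\log\kappa$ vectors. $\Box$

\section{Continuous Frames}
\label{sec4}

The bound in Proposition \ref{prop1} does not involve the length of the frame, so it carries over to continuous frames.

\begin{proposition}
\label{prop2}
Let $(f_t)_{t\in\Omega}$ be a continuous Parseval frame for $H$ over a probability space $(\Omega,\mu)$, and assume that
\[
\int_\Omega\left(|\ip{x}{f_t}|-|\ip{y}{f_t}|\right)^2d\mu(t)\geq\kappa^{-2}d(x,y)^2\qquad\mbox{for all }x,y\in H.
\]
Then there are $M=O(n\kappa^2\log2\kappa)$ points $t_1,\ldots,t_M\in\Omega$, not necessarily distinct, such that the family $\{M^{-1/2}f_{t_j}\}$ has $A_0\geq1/(12\kappa^2)$.
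\end{proposition}

\begin{remark}
This is the stability bound requested in Problem 4.5 of \cite{FG21}, with a constant factor lost in the stability constant and with no hypothesis on $\norm{f_t}$.
Our argument gives a dimension free upper frame bound only for the weighted samples in the proof. We do not obtain one for the equally weighted family.
\end{remark}

{\bf Proof of Proposition \ref{prop2}}

Note that $\kappa\geq1$. On the unit ball of $H\times H$ the integrand is Lipschitz with constant $O(\norm{f_t}^2)$, and $\int\norm{f_t}^2d\mu=n$.
So the law of large numbers holds uniformly on that ball. By Lemma \ref{lem:orth}, there is a finite sample $\fc=\{m^{-1/2}f_{s_k}~,~1\leq k\leq m\}$ with $B(\fc)\leq2$ and $A_0(\fc)\geq1/(2\kappa^2)$.

The family $\{m^{-1/2}(f_{s_k},1)\}$ in $\FF^{n+1}$ has upper frame bound at most $3$. Apply Proposition \ref{prop1} to it with $\eta=1/4$ and $\lambda=1/(6\kappa^2)$.
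This gives weights $w_k$, of which $L=O(n\kappa^2\log2\kappa)$ are nonzero. Testing (\ref{eq:approx}) on orthogonal pairs in $H$ shows that
$\{\sqrt{w_k/m}\,f_{s_k}\}$ has $A_0\geq1/(4\kappa^2)$. Testing it on $x=e_{n+1}$, $y=0$ gives $\sum_kw_k\leq2m$.

Now list each $s_k$ exactly $\lceil Lw_k/m\rceil$ times. The list has length $M\leq3L$, so $s_k$ receives total weight at least $w_k/(3m)$. $\Box$

\end{document}
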